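# Dimension-Free Linear Metrics for Predicting Congestion in Jackson Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbour methods predict the future of a stochastic system from simulated states which resemble the present one, often after a learned linear map. We ask whether such a map can keep the predictive information in a large system while discarding most of its state. We prove that it can in every stationary open Jackson network, when the event to be predicted is that the queue at a given station is at or above a threshold at a given future time. For any fixed mean absolute error, there is a linear map under which the state has entropy $O((1+\Lambda)\log(2+\Lambda+\sigma))$. Here $\Lambda$ is the expected number of arrivals at that station over the horizon, and $\sigma^2$ is the variance of its queue length. The bound has no further dependence on the number of stations, the routing or the rates. If the loads of the other stations are bounded below, we also obtain a bound which is uniform in the horizon. We show that linear growth in $\Lambda$ is unavoidable. The results do not extend to two customer classes: we give a two-class network with $\Lambda,\sigma\le1$ in which the required entropy is proportional to the number of stations.

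**Keywords:** distance metric learning, simulation analytics, queueing networks, nearest neighbours, curse of dimensionality

## 1 Introduction

A simulation which is too slow to run when a decision is needed can instead be run in advance. Its states and their outcomes are stored, and the live system is later compared with the stored states. Laidler et al. (2025) make this comparison through Stochastic Neighbourhood Components Analysis (SNCA), which learns a matrix $A$ and finds neighbours under the distance $\|A\boldsymbol x-A\boldsymbol x'\|_2$. In their queueing experiments, a few linear combinations of queue lengths are enough to arrange the states by their outcome probabilities.

Those experiments have four and eleven state variables. The authors leave two matters open: when a single linear metric is suitable, and how the approach scales with dimension. Behind both lies a question which does not depend on the training algorithm. The number of plausible states can grow exponentially with the number of stations, and the outcome probability is a non-linear function of all the queue lengths. *Is there any linear metric under which a moderate number of stored states is enough?*

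We answer this question for congestion at one station of a stationary Jackson network. Theorem 1 shows that a suitable matrix always exists, and that it can be taken to have entries zero and one. The entropy of the projected state is bounded in terms of the accuracy and two quantities measured at the target station. The rest of the network may have any size and routing, and may mix heavily and lightly loaded stations of any speeds. Theorem 2 removes the dependence on the horizon when the other loads are bounded below. In both cases, the number of stored states needed for nearest neighbour prediction is bounded independently of the network size (Corollary 1).

We then establish the limits of these results. Theorem 3 shows that the dependence on the target's traffic in Theorem 1 is optimal up to a logarithm. Theorem 4 shows that a second customer class can restore the dependence on network size for every linear metric, even with exponential services, no feedback and a product-form equilibrium.

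The upper bounds are not statements about graph distance. The target may be fed directly by every other station, and a customer may cross arbitrarily many fast stations within the horizon. The proofs rest instead on two conservation laws, which limit the total influence that a network can exert on one of its stations.

Section 2 reviews related work. Section 3 sets out the framework and the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Related Work

We first discuss prediction from simulation output, and then turn to large stochastic networks and the techniques which we borrow.

### 2.1 Simulation Analytics and Metric Learning

The mining of sample paths was advocated by Nelson (2016), and its use for real-time decisions was formalised by Hong and Jiang (2019). Ouyang and Nelson (2017) predict queueing behaviour by logistic regression, while Lin et al. (2019) use nearest neighbours. Laidler et al. (2020) brought metric learning to this setting. SNCA adapts the method of Goldberger et al. (2005) to repeated states with random labels. Its convergence theorem concerns the optimisers of the training objective on a fixed finite state space, and does not address how well the limiting metric predicts.

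Statistical theory shows that a learned metric can exploit low-dimensional structure when it is present. Conn and Li (2017), for example, obtain improved rates for kernel regression by assuming that the regression function depends on a few linear combinations of the inputs. Our aim is to derive approximate structure of this kind from the dynamics of the system.

### 2.2 Large Stochastic Networks

The closest dimension-free results of which we are aware restrict the way in which components interact. Banerjee and Brown (2023) prove that local statistics of reflected Brownian motions converge to equilibrium at dimension-free rates. Their general result assumes geometric decay of expected visit counts in the routing chain, and they treat the symmetric Atlas model separately. Atar (2026) derives a mean-field limit for exchangeable Jackson networks in heavy traffic. In control, Faizal et al. (2026) approximate optimal policies by local ones under a Dobrushin-type condition. These papers ask different questions from ours, and we make no assumption of symmetry or decay.

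Several of our tools are established. Adding a customer of lowest priority is the second-class particle coupling, whose relation to space-time covariances is developed by Balázs and Seppäläinen (2007). Lemma 4 is a network version of the associated sum rule. The monotonicity in Lemma 3 is classical (see Baccelli and Foss 1994). The last step of Theorem 1 is Maurey's sampling argument (Pisier 1981), and the last step of Theorem 2 is the hypercontractive argument of Friedgut (1998). The lower bounds adapt one-way communication arguments for the gap-Hamming problem (Indyk and Woodruff 2003, Woodruff 2009) and the index problem (Kremer et al. 1999).

## 3 Methodology

Section 3.1 defines the prediction problem and a measure of how far a linear map can compress it. Sections 3.2 and 3.3 bound this measure, and Section 3.4 applies the bounds to nearest neighbours. Throughout, $C$ denotes an absolute constant which may change between appearances, and $H$ denotes Shannon entropy with natural logarithms.

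### 3.1 A Probabilistic Framework

Consider an open Jackson network with $d$ stations and unlimited waiting room. Station $j$ receives external Poisson arrivals at rate $\alpha_j\ge0$ and has $s_j\in\{1,2,\dots,\infty\}$ exponential servers of rate $\mu_j>0$. Customers are routed by a substochastic matrix $P$ with spectral radius below one. The throughputs solve $\boldsymbol\lambda=\boldsymbol\alpha+P^\top\boldsymbol\lambda$, and we assume that the *loads* $a_j=\lambda_j/\mu_j$ satisfy $0<a_j<s_j$.

The state $\boldsymbol X(t)$ lists the number of customers at each station, including those in service. Its equilibrium distribution is a product, $\pi=\prod_j\pi_j$, with

$$\frac{\pi_j(k+1)}{\pi_j(k)}=\frac{a_j}{\min(k+1,s_j)}\tag{1}$$

(Jackson 1957). We write $\boldsymbol X$ for a state drawn from $\pi$.

Station 1 is the target. Given a horizon $T>0$ and an integer threshold $c\ge1$, the label and its conditional probability are

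$$Y=\mathbf 1\{X_1(T)\ge c\},\qquad \eta(\boldsymbol x)=\mathbb P(Y=1\mid\boldsymbol X(0)=\boldsymbol x).$$

Our bounds involve two quantities belonging to the target:

$$\Lambda=\lambda_1T,\qquad \sigma^2=\operatorname{Var}(X_1).$$

The rank of $A$ is a poor measure of compression here, since a single row with rationally independent entries distinguishes all integer states. Nearest neighbours need the projected states to repeat, at least approximately. We therefore use entropy.

**Definition 1** *The linear predictive entropy, $H_\epsilon$, is the infimum of $H(Q(A\boldsymbol X))$ over all real matrices $A$ with any number $r$ of rows, all 1-Lipschitz functions $G\colon\mathbb R^r\to[0,1]$, and all rounding maps $Q\colon\mathbb R^r\to\mathbb R^r$, such that*

$$\mathbb E|\eta(\boldsymbol X)-G(A\boldsymbol X)|+\mathbb E\min\{1,\|A\boldsymbol X-Q(A\boldsymbol X)\|_2\}\le\epsilon.\tag{2}$$

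The Lipschitz constant only fixes the scale of $A$. If $A$ has integer entries, we may take $Q$ to be the identity and $G$ to be any function from $\mathbb Z^r$ to $[0,1]$, since every such function has a 1-Lipschitz extension. Our upper bounds use this special case, while our lower bounds apply to the full definition.

### 3.2 Networks of Arbitrary Size

**Theorem 1** *For every network as in Section 3.1, every $T$ and $c$, and every $\epsilon\in(0,1)$, there are a zero-one matrix $A$ with at most $C\epsilon^{-18}(1+\Lambda)^6$ rows and a $[0,1]$-valued function $G$ such that $\mathbb E|\eta(\boldsymbol X)-G(A\boldsymbol X)|\le\epsilon$ and*

$$H_\epsilon\le H(A\boldsymbol X)\le C\epsilon^{-5}(1+\Lambda)\log\frac{2+\Lambda+\sigma}{\epsilon}.$$

The matrix has two kinds of row. Some report the queue length at one influential station. The others report the total number of customers in a pool of lightly loaded stations. A pool is formed by sampling one customer journey from each light station, and grouping stations according to where and when that journey first reaches a busier station.

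Two conservation laws control the construction. The first says that customers now in the network cannot account for more than $\Lambda$ expected arrivals at the target. The second bounds the sum of the covariances between the label and all the present queue lengths. Together they confine the useful information to stations of total load $O(1+\Lambda)$, apart from the target itself. There may still be arbitrarily many such stations, and pooling deals with them. The proof is in Appendix A.2.

### 3.3 Horizons of Arbitrary Length

The bound in Theorem 1 grows with $T$. Convergence to equilibrium does not remove this dependence, since the networks in our class can mix arbitrarily slowly. The second conservation law, however, holds uniformly in time.

**Theorem 2** *Consider a network as in Section 3.1 with $a_j\ge a>0$ for all $j\ne1$. For every $T$, $c$ and $\epsilon\in(0,1)$, there are a set $J$ of stations and a $[0,1]$-valued function $G$ such that $\mathbb E|\eta(\boldsymbol X)-G(\boldsymbol X_J)|\le\epsilon$, with the following bounds.*

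*(i) Both $|J|$ and $H(\boldsymbol X_J)$ are at most a constant depending only on $\epsilon$, $a$ and $\sigma$.*

*(ii) If also $\mathbb EX_j\le b$ for all $j\ne1$, then $J$ can be chosen so that both are at most $C_{\epsilon,a,b}(1+\sigma^2)$, where $C_{\epsilon,a,b}$ depends only on $\epsilon$, $a$ and $b$.*

Thus a bounded number of queues carries nearly all the predictive information at every horizon, although the choice of queues may change with $T$. The proof, in Appendix A.3, selects stations by their covariance with a smoothed version of the label.

Without a lower bound on the loads, selecting stations is not enough. Let $m$ stations, each with arrival rate $1/m$, feed the target. Give every station infinitely many unit-rate servers, and take $T=c=1$. Then $\eta$ is a fixed, strictly increasing function of $X_1$ and of the total feeder population, which is Poisson with mean one. Any $o(m)$ feeders are empty with probability tending to one, so they reveal almost nothing about this total. One pooling row recovers it exactly.

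### 3.4 Nearest Neighbour Prediction

Suppose that we store $n\ge2$ independent copies of $(\boldsymbol X,Y)$. Let $\hat\eta_A(\boldsymbol x)$ be the average label of the stored states nearest to $\boldsymbol x$ under $A$, with all ties included. At a state which has not been stored, this is the limit of the SNCA softmax prediction under $tA$ as $t\to\infty$.

**Corollary 1** *Let $A$ be the matrix in Theorem 1, or the coordinate projection in Theorem 2. For an independent query state $\boldsymbol X\sim\pi$,*

$$\mathbb E\big(\hat\eta_A(\boldsymbol X)-\eta(\boldsymbol X)\big)^2\le\epsilon+\frac{2H(A\boldsymbol X)}{\log n}+\frac1{\sqrt n}.\tag{3}$$

*Suppose that $A$ has at most $r$ rows, and choose $\hat A$ among all $r\times d$ zero-one matrices to minimise the squared prediction error on $n'$ further independent pairs. Then the mean squared error of $\hat\eta_{\hat A}$ is at most the right side of (3) plus $2\sqrt{rd/n'}$.*

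*Proof.* Let $Z=A\boldsymbol X$ have probability function $p$, and put $\bar\eta=\mathbb E[Y\mid Z]$. Then $\mathbb E(\eta-\bar\eta)^2\le\mathbb E(\eta-G(Z))^2\le\epsilon$. The prediction depends on the query only through $Z$, so by orthogonality it remains to bound $\mathbb E(\hat\eta_A-\bar\eta)^2$.

Given $Z$ and the number $k$ of stored states with projection $Z$, this error is at most $1/(k+1)$. Averaging over the binomial variable $k$ gives at most $\min\{1,1/(np(Z))\}$. Markov's inequality applied to $-\log p(Z)$ gives $\mathbb P(p(Z)<n^{-1/2})\le2H(Z)/\log n$, which proves (3).

For the second claim, pad $A$ with zero rows and condition on the stored sample. By Hoeffding's maximal inequality, the largest difference between validation loss and true loss over the $2^{rd}$ candidates has mean at most $\sqrt{(rd+1)\log2/(2n')}$. Selection costs at most twice this amount. ∎

For fixed $\epsilon$, $\Lambda$ and $\sigma$, the number of stored states therefore need not grow with $d$. Learning the metric by exhaustive search takes a further sample of size $O(d)$.

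## 4 Lower Bounds from Two Example Networks

Both examples have $m$ feeder stations, each with a single unit-rate server. The target has infinitely many unit-rate servers and no external arrivals, and customers leave after visiting it. All service requirements are exponential, and $T=1$.

### 4.1 A Single-Class Merging System

Let each feeder receive customers at rate $1/2$ and send all of them to the target, and take $c=\lceil m/2\rceil$. Each feeder has load $1/2$ and mean queue length one, while $\Lambda=\sigma^2=m/2$.

**Theorem 3** *There are absolute constants $\epsilon_0,c_0>0$ such that this network has $H_{\epsilon_0}\ge c_0m$ for all sufficiently large $m$.*

At small fixed accuracy, the dependence on $\Lambda$ in Theorem 1 is thus optimal up to the logarithm, and the dependence on $\sigma^2$ in Theorem 2(ii) is optimal. In this example $\eta$ is close to a function of one statistic, the conditional mean of $X_1(1)$. That statistic is a sum of non-linear functions of the queue lengths, and no linear summary of small entropy recovers it.

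### 4.2 A Two-Class System

Now let the feeders use processor sharing. With one class this would not alter the queue length process, so Theorems 1 and 2 would still apply. We instead introduce two types of customer. Type 2 customers arrive at each feeder at rate $1/2$ and leave after service. Type 1 customers arrive at each feeder at rate $\omega/m$ and continue to the target.

The state records the number of each type at each feeder and the number at the target, and we take $c=1$. The equilibrium has product form (Baskett et al. 1975), with $\Lambda=\sigma^2=\omega$. For $\omega\le1/8$, every feeder has load at least $1/2$ and mean queue length at most two.

**Theorem 4** *There are absolute constants $\omega\in(0,1/8]$ and $\epsilon_0,c_0,c_1>0$ such that the following hold in this network for all sufficiently large $m$.*

*(i) $H_{\epsilon_0}\ge c_0m$.*

*(ii) Fix any matrix $A$ and any $n$ stored states with labels. Let $\hat\eta(\boldsymbol x)\in[0,1]$ depend on $\boldsymbol x$ only through the ordering, with ties, of its distances to the stored states under $A$. If $\mathbb E|\hat\eta(\boldsymbol X)-\eta(\boldsymbol X)|\le\epsilon_0$, then $n\ge c_1\sqrt{m/\log m}$.*

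Part (ii) covers $k$-nearest neighbour averages for every $k$, however the metric and the stored states are chosen. The obstacle is that a queue matters mainly when a type 1 customer is in it. Few queues matter in any one state, but a global linear map must be ready for all of them. Theorems 3 and 4 are proved in Appendix A.4.

### 4.3 Discussion

Laidler et al. (2025) caution that SNCA is not designed for relationships which change with the values of the predictors. Theorem 4 shows that class-dependent routing can create such a relationship, at a cost which grows with the network. Theorem 1 shows that, for given $\epsilon$, $\Lambda$ and $\sigma$, no single-class Jackson network can do so.

The results have several limitations. The upper bounds use the product form, so they do not cover finite buffers, general service times or time-varying arrivals. In particular, they do not cover the two models simulated by Laidler et al. (2025). Errors are averaged over equilibrium, and very rare congestion events would call for a relative error. The dependence on $\epsilon$ is too conservative to set a practical simulation budget. We also make no claim that gradient ascent on the SNCA objective finds the matrices constructed here.

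## 5 Conclusion

In a stationary Jackson network, congestion at one station can be predicted from a linear summary whose entropy is controlled by the accuracy and by that station alone. This explains how a global metric can remain adequate as a network grows. The guarantee fails for some two-class networks, for which state-dependent metrics or non-linear features deserve attention.

Two questions remain open. We do not know whether $H_\epsilon$ is bounded in terms of $\epsilon$ and $\sigma$ alone, with neither a bounded horizon nor a lower bound on the loads. We also do not know whether Theorem 1 extends to single-class networks with general service times.

## Appendix A.1. Preliminary Results

Norms of functions are taken with respect to $\pi$. The operator $E_I$ averages over the coordinates in a set $I$, and $E_j=E_{\{j\}}$. The inequalities of Efron–Stein, Pinsker and Hoeffding can be found in Boucheron et al. (2013).

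**The marginal distributions.** Put $\sigma_j^2=\operatorname{Var}(X_j)$ and $p_j=\max_k\pi_j(k)$. By (1), $\pi_j$ is log-concave, so Theorem 1.1 of Bobkov et al. (2020) gives

$$(1+12\sigma_j^2)^{-1/2}\le p_j\le2(1+4\sigma_j^2)^{-1/2}\le1/\sigma_j.\tag{4}$$

We also have

$$\mathbb P(X_j\ge1)\le a_j\le\mathbb EX_j\le\sigma_j^2.\tag{5}$$

The first two inequalities follow from $\mathbb E\min(X_j,s_j)=a_j$. For the last, the function $r(k)=(k+1)\pi_j(k+1)/\pi_j(k)$ is non-decreasing, so $\mathbb E[X_j(X_j-1)]=\mathbb E[X_jr(X_j)]\ge\mathbb EX_j\,\mathbb Er(X_j)=(\mathbb EX_j)^2$.

Comparing the ratios in (1) shows that $\pi_j$ stochastically dominates the Poisson law of mean $a_j$. When $a_j<1$, it is dominated by the geometric law of ratio $a_j$. Hence

$$\mathbb EX_j\le a_j+2a_j^2\quad\text{and}\quad\mathbb P(X_j\ge2)\le a_j^2\qquad\text{if }a_j\le1/2.\tag{6}$$

Since the ratios are non-increasing, the law of $X_j-k$ given $X_j\ge k$ is dominated by $\pi_j$, and

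$$\mathbb E[X_j\mid X_j\ge k]\le k+\mathbb EX_j.\tag{7}$$

Finally, the geometric law maximises entropy on the non-negative integers for a given mean. A variable of mean at most $u$ therefore has entropy at most

$$\zeta(u)=\log(1+u)+u\log(1+1/u)\le\min\{1+\log(1+u),\ u+u\log(1+1/u)\}.\tag{8}$$

The function $\zeta$ is increasing and concave.

**Lemma 1** *Let $u$ be bounded and non-decreasing on the non-negative integers, and let $X_j'$ be an independent copy of $X_j$.*

*(i) If the increments of $u$ are at most $\delta$, then $\operatorname{Var}u(X_j)\le\delta\operatorname{Cov}(u(X_j),X_j)$.*

*(ii) $\mathbb E|u(X_j)-u(X_j')|\le8p_j\operatorname{Cov}(u(X_j),X_j)$.*

*Proof.* For (i), take expectations in $(u(X_j)-u(X_j'))^2\le\delta(u(X_j)-u(X_j'))(X_j-X_j')$.

Both sides of (ii) are linear over non-negative combinations of non-decreasing functions, so it suffices to treat $u(x)=\mathbf 1\{x>k\}$. With $F=\mathbb P(X_j\le k)$, the left side is $2F(1-F)$. The covariance is

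$$F(1-F)\big(\mathbb E[X_j\mid X_j>k]-\mathbb E[X_j\mid X_j\le k]\big).$$

One of the two conditioning events has probability at least $1/2$. Given that event, $X_j$ plus an independent uniform variable on $(-1/2,1/2)$ has density at most $2p_j$ and lies on one side of $k+1/2$. Its mean is therefore at distance at least $1/(4p_j)$ from $k+1/2$. The other conditional mean lies on the opposite side, which proves (ii). ∎

**Smoothing the label.** Fix $\xi\in(0,1/4]$. Put $w=\lceil\xi/p_1\rceil$ and $L=1/w$, and define

$$\phi(k)=\min\{1,(k-c+w)_+/w\},\qquad f(\boldsymbol x)=\mathbb E[\phi(X_1(T))\mid\boldsymbol X(0)=\boldsymbol x].$$

The function $\phi$ has increments in $[0,L]$, and differs from $\mathbf 1\{k\ge c\}$ at fewer than $\xi/p_1$ points. Stationarity and (4) give

$$\|\eta-f\|_1\le\xi,\qquad L\le1,\qquad L\sigma\le1/\xi,\qquad1/L\le2+\sigma.\tag{9}$$

**Two couplings.** By a *system* we mean a network with the given $\boldsymbol\alpha$, $\boldsymbol\mu$ and $P$, any numbers of servers, a fixed initial state, and finitely many additional arrivals scheduled in $[0,T]$. Initial customers count as external arrivals at time zero. Let $N$ be the number of entries to station 1 plus the number of service completions there during $[0,T]$.

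A *free customer* moves through the network without ever waiting. Let $h_j$ be the expected number of visits to station 1 which a free customer starting at $j$ begins during $[0,T]$. The initial visit is counted when $j=1$.

If every station is given infinitely many servers, all customers are free. In equilibrium, station $j$ then holds $a_j$ customers on average, and station 1 receives $\Lambda$ expected arrivals in $(0,T]$. This gives the first conservation law:

$$a_1(h_1-1)+\sum_{j\ne1}a_jh_j\le\Lambda.\tag{10}$$

**Lemma 2** *In any system, adding one arrival at station $j$ at a time in $[0,T]$ increases $\mathbb E\phi(X_1(T))$ by an amount in $[0,L\min(1,h_j)]$, and increases $\mathbb EN$ by an amount in $[0,2h_j]$.*

*Proof.* Give the added customer the lowest pre-emptive priority everywhere. Services are exponential and routing is the same for all customers, so this does not change the law of the counting processes. The other customers are unaffected by the addition.

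Couple the added customer with a free customer who starts at $j$ at time zero and has the same route and service requirements. The added customer begins each visit no earlier than the free one. It therefore begins at most $h_j$ visits to station 1 by time $T$ in expectation, and is present there at $T$ with probability at most $\min(1,h_j)$. ∎

**Lemma 3** *Suppose that a second system has at least as many servers as the first at each station. Suppose also that its cumulative number of initial and scheduled arrivals is at least as large at each station and each time. With primes denoting the second system,*

$$|\mathbb E\phi(X_1'(T))-\mathbb E\phi(X_1(T))|\le\mathbb EN'-\mathbb EN.$$

*Proof.* Use the same Poisson arrivals in both systems, and send the $i$th completion at each station to the same destination in both. Use common Poisson clocks of rate $\mu_j$, indexed by $(j,l)$ for $l\ge1$. A ring of clock $(j,l)$ causes a completion when $l\le\min(X_j,s_j)$. Each system has finitely many events in $[0,T]$.

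We claim that the second system always has at least as many completions at every station. While this holds, it also has at least as many entries at every station. If the completion counts at $j$ are equal just before a ring, then $X_j\le X_j'$, so a completion in the first system is matched in the second. The claim follows by induction over events.

Since $X_1(T)$ is the number of entries minus the number of completions, $|X_1'(T)-X_1(T)|\le N'-N$. The result follows because $L\le1$. ∎

The second conservation law concerns the covariances $\kappa_j=\operatorname{Cov}(f(\boldsymbol X),X_j)$.

**Lemma 4** *We have $\kappa_j\ge0$ and $\sum_j\kappa_j\le\sigma/2$.*

*Proof.* By Lemma 2, $f$ is non-decreasing in each coordinate, so independence gives $\kappa_j\ge0$.

Multiply all external arrival rates by $z\ge1$, with $z$ close enough to one to preserve stability. By (1), the new equilibrium is $\pi^z(\boldsymbol x)\propto z^{\sum_jx_j}\pi(\boldsymbol x)$. Start from $\pi^z$, and compare the original arrival rates with the increased rates. Lemma 2 and stationarity give

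$$\mathbb E_{\pi^z}f(\boldsymbol X)\le\mathbb E_{\pi^z}\phi(X_1),$$

with equality at $z=1$. Taking right derivatives there yields $\sum_j\kappa_j\le\operatorname{Cov}(\phi(X_1),X_1)$. This is at most $\sigma/2$, since $\phi$ takes values in $[0,1]$. ∎

By independence, $\kappa_j$ is the mean of the conditional covariance of $f$ and $X_j$ given the other coordinates. Applying Lemma 1 conditionally, and using Lemmas 2 and 4 with (9), we obtain

$$\|f-E_jf\|_2^2\le L\min(1,h_j)\kappa_j,\qquad\|f-E_jf\|_1\le8p_j\kappa_j,\qquad L\sum_j\kappa_j\le\frac1{2\xi}.\tag{11}$$

In particular, stations with very dispersed queue lengths can be ignored. Put $\theta=\xi/(4+4\sigma)$ and $W=\{j\ne1\colon p_j\le\theta\}$. A telescoping sum, together with (4) and (5), gives

$$\|f-E_Wf\|_1\le8\theta\sum_j\kappa_j\le\xi,\qquad\mathbb EX_j\le\theta^{-2}\ \text{ for all }j\notin W.\tag{12}$$

## Appendix A.2. Proof of Theorem 1

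Take $\xi=\epsilon/11$, $M=(1+\Lambda)/\xi^3$ and $\gamma=\xi/M$. Call station $j$ *light* if $a_j\le\gamma$. If $a_1\le\xi$, then $\mathbb E\eta\le\xi$ by (5), and $A=0$ suffices. We may therefore assume that station 1 is not light.

**Step 1: discarding stations of little influence.** Let $I=\{j\colon h_j\le\xi^3\}$. The Efron–Stein inequality and (11) give

$$\|f-E_If\|_2^2\le\xi^3L\sum_j\kappa_j\le\xi^2.$$

Let $J$ be the complement of $I\cup W$, which contains station 1. By (12) and (10),

$$\|f-\mathbb E[f\mid\boldsymbol X_J]\|_1\le2\xi,\qquad\sum_{j\in J\setminus\{1\}}a_j\le M.\tag{13}$$

**Step 2: removing waiting at light stations.** Give every light station infinitely many servers. Write $\tilde f$, $\tilde N$ and $\tilde\pi$ for the corresponding objects in this modified network. Lemma 3 gives

$$\|f-\tilde f\|_1\le\mathbb E_\pi\tilde N-\mathbb E_\pi N,$$

where the subscript denotes the initial law. The modification changes neither the throughput nor the equilibrium marginal of station 1. Hence

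$$\mathbb E_\pi N=\mathbb EX_1+2\Lambda=\mathbb E_{\tilde\pi}\tilde N.$$

The law $\tilde\pi$ is Poisson at the light stations and agrees with $\pi$ elsewhere. By stochastic domination and (6), a sample from $\pi$ can be obtained from a sample from $\tilde\pi$ by adding customers, at most $2\gamma a_j$ on average at each light station $j$. Lemma 2 and (10) now give

$$\|f-\tilde f\|_1\le\sum_{j\text{ light}}4\gamma a_jh_j\le4\gamma\Lambda\le\xi.\tag{14}$$

**Step 3: replacing customers by scheduled arrivals.** Let $S$ be the set of light stations in $J$, and let $\boldsymbol x^\circ$ denote $\boldsymbol x$ with its coordinates in $S$ set to zero. In the modified network, a customer who starts in $S$ interacts with nobody until first entering a station which is not light. If this happens at station $v$ and time $t\le T$, give the customer the *mark* $(v,t)$. Otherwise the customer has no mark.

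Given the initial state, the marks are independent, with laws determined by the starting stations. The target process has the same law as in the modified network started from $\boldsymbol x^\circ$, with arrivals scheduled at the marks.

Let $\mathcal V$ be the set of stations $v$ which are not light and have $h_v>\gamma$. By (10),

$$|\mathcal V|\le1+\Lambda/\gamma^2,\qquad h_v\le1+\Lambda/\gamma\quad\text{for }v\in\mathcal V.$$

Let $\Xi$ be the collection of marks at stations in $\mathcal V$. Write $F(\Xi,\boldsymbol x^\circ)$ and $\bar N(\Xi,\boldsymbol x^\circ)$ for the expectations of $\phi(X_1(T))$ and $N$ in the modified network with this schedule and initial state.

By Lemma 2, omitting a mark outside $\mathcal V$ changes the first expectation by at most $\gamma$. The expected population of $S$ is at most $2M$, by (6) and (13). Thus

$$\big\|\tilde f-\mathbb E[F(\Xi,\boldsymbol X^\circ)\mid\boldsymbol X]\big\|_1\le2\gamma M=2\xi.\tag{15}$$

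**Step 4: rounding the arrival times.** For this step, replace $X_j$, $j\in S$, by independent Poisson variables of means $a_j$. The coupling in Step 2 shows that this changes the initial law by at most $2\gamma M=2\xi$ in total variation. Now $\Xi$ is a Poisson process on $\mathcal V\times[0,T]$, independent of $\boldsymbol X^\circ$. Its intensity has no atoms, and its masses $\nu_v$ at the stations satisfy $\sum_v\nu_v\le M$.

Put $n_0=\lceil2M(1+\Lambda/\gamma)/\xi\rceil$. For each $v$, divide $[0,T]$ into $n_0$ intervals of intensity $\nu_v/n_0$ each. Let $\Xi^-$ and $\Xi^+$ be obtained by moving every mark to the left and right endpoint of its interval, respectively. Suppressing $\boldsymbol X^\circ$, two applications of Lemma 3 give

$$|F(\Xi^-)-F(\Xi)|\le\bar N(\Xi^-)-\bar N(\Xi)\le\bar N(\Xi^-)-\bar N(\Xi^+).$$

The expectation of the right side depends only on the separate laws of the two schedules. Both place independent Poisson batches of mean $\nu_v/n_0$ at the interior division points. The first has one further batch at time zero for each $v$, and the second has one at time $T$. Matching the interior batches and applying Lemma 2 gives

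$$\mathbb E[\bar N(\Xi^-)-\bar N(\Xi^+)]\le\sum_{v\in\mathcal V}\frac{2h_v\nu_v}{n_0}\le\xi.$$

Returning to the initial law $\pi$, and using $0\le F\le1$, we conclude that

$$\mathbb E|F(\Xi^-,\boldsymbol X^\circ)-F(\Xi,\boldsymbol X^\circ)|\le3\xi.\tag{16}$$

We identify $\Xi^-$ with its vector of counts in the $R=n_0|\mathcal V|$ station-interval cells.

**Step 5: pooling.** For each $j\in S$, independently sample the journey of one customer starting at $j$. Let $B$ be the $R\times d$ matrix with $B_{ij}=1$ if $j\in S$ and this journey has its mark in cell $i$, and with all other entries zero.

If $x_j\le1$ for all $j\in S$, then $B\boldsymbol x$ has exactly the law of $\Xi^-$ given $\boldsymbol X=\boldsymbol x$. By (6), this condition fails with $\pi$-probability at most $\gamma M=\xi$. Take $K=\lceil\xi^{-2}\rceil$ independent copies of $B$, and define

$$g(\boldsymbol x)=\frac1K\sum_{k=1}^KF(B_k\boldsymbol x,\boldsymbol x^\circ).$$

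When the condition holds, $g(\boldsymbol x)$ is an unbiased estimator of $\mathbb E[F(\Xi^-,\boldsymbol X^\circ)\mid\boldsymbol X=\boldsymbol x]$ with standard deviation at most $\xi/2$. We can therefore fix $B_1,\dots,B_K$ so that

$$\big\|g-\mathbb E[F(\Xi^-,\boldsymbol X^\circ)\mid\boldsymbol X]\big\|_1\le2\xi.$$

Together with (14)–(16), this gives $\|f-g\|_1\le8\xi$.

Form $A$ by stacking $B_1,\dots,B_K$ and the coordinate rows for $j\in J\setminus S$. The function $g$ depends only on $A\boldsymbol x$ and the coordinates outside $J$. Those coordinates are independent of $\boldsymbol X_J$, so $\mathbb E[g\mid\boldsymbol X_J]=G(A\boldsymbol X)$ for some $[0,1]$-valued $G$. By (9) and (13),

$$\|\eta-G(A\boldsymbol X)\|_1\le\xi+2\xi+8\xi=\epsilon.$$

**Step 6: rows and entropy.** Both $n_0$ and $|\mathcal V|$ are at most $C(1+\Lambda)^3\xi^{-8}$, and $|J\setminus S|\le1+M/\gamma$. Hence $A$ has at most $C(1+\Lambda)^6\xi^{-18}$ rows.

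Write $\ell=\log((2+\Lambda+\sigma)/\xi)$. Each column of $B_k$ has at most one non-zero entry, so the coordinates of $B_k\boldsymbol X$ have total mean at most $2M$. Subadditivity of entropy, concavity of $\zeta$ and (8) give

$$H(B_k\boldsymbol X)\le R\,\zeta(2M/R)\le CM\ell.$$

For $j\in J\setminus S$, (8) and (12) give $H(X_j)\le C\ell$. If also $a_j\le1/2$, then $H(X_j)\le\zeta(2a_j)\le Ca_j\ell$, because $a_j>\gamma$. Thus $H(X_j)\le C\min(1,a_j)\ell$ in both cases. Using (13),

$$H(A\boldsymbol X)\le C(KM+M+1)\ell\le C\xi^{-5}(1+\Lambda)\ell.$$

Since $\xi=\epsilon/11$, this completes the proof. ∎

## Appendix A.3. Proof of Theorem 2

Take $\xi=\epsilon/5$. We first prove (ii).

**Step 1: reducing to finitely many values.** Put $K=\lceil b+(1+b)/\xi^3\rceil$, and let $Z_j=\min(X_j,K)$ for $j\ne1$. Consider a bounded function $u$ with increments $\Delta_k=u(k+1)-u(k)\in[0,L]$. By (7), $\sum_{l\ge k}\mathbb P(X_j>l)\le(1+b)\mathbb P(X_j>k)$. Therefore

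$$\begin{aligned}
\mathbb E\operatorname{Var}(u(X_j)\mid Z_j)&\le\mathbb E\big[(u(X_j)-u(K))^2\mathbf 1\{X_j>K\}\big]\\
&=\sum_{k,l\ge K}\Delta_k\Delta_l\,\mathbb P(X_j>\max(k,l))\\
&\le2L(1+b)\sum_{k\ge K}\Delta_k\,\mathbb P(X_j>k).
\end{aligned}$$

The covariance of $\mathbf 1\{X_j>k\}$ and $X_j$ is non-negative for all $k$, and is at least $(K-b)\mathbb P(X_j>k)$ for $k\ge K$. It follows that

$$\mathbb E\operatorname{Var}(u(X_j)\mid Z_j)\le2L\xi^3\operatorname{Cov}(u(X_j),X_j).\tag{17}$$

For station 1, divide the non-negative integers into consecutive intervals, closing each as soon as its $\pi_1$-mass reaches $\xi^2$. Once the remaining tail has mass at most $\xi^2$, join it to the last interval. Let $Z_1$ identify the interval containing $X_1$.

Each interval has mass at least $\xi^2$, and has mass at most $2\xi^2$ apart from its closing point. The oscillations of a non-decreasing $[0,1]$-valued function $u$ over these intervals sum to at most one. Comparing $u$ with its value at each closing point gives $\mathbb E\operatorname{Var}(u(X_1)\mid Z_1)\le2\xi^2$.

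Let $g=\mathbb E[f\mid\boldsymbol Z]$. The coordinates of $\boldsymbol X$ remain independent given $\boldsymbol Z$. The conditional Efron–Stein inequality, with (17) and (11), gives

$$\|f-g\|_2^2\le2\xi^2+2L\xi^3\sum_j\kappa_j\le3\xi^2.\tag{18}$$

Every value of every $Z_j$ has probability at least some $q=q(\xi,a,b)>0$. For $j=1$ this holds by construction. For $j\ne1$, the ratios in (1) lie between $a/(k+1)$ and $b$. The upper bound and $\mathbb P(X_j\le2b)\ge1/2$ bound $\pi_j(0)$ from below, and the lower bound then does the same for $\pi_j(1),\dots,\pi_j(K)$.

**Step 2: selecting stations.** Write $g=\sum_Sg^S$ for the orthogonal Hoeffding decomposition over subsets $S$ of the coordinates of $\boldsymbol Z$. Put

$$g_j=\sum_{S\ni j}g^S=\mathbb E[f-E_jf\mid\boldsymbol Z].$$

By (11), $\|g_j\|_2^2\le L\kappa_j$ and $\|g_j\|_1\le8\kappa_j$. For $j\ne1$ we have $|f-E_jf|\le L(X_j+b)$, so (7) gives $\|g_j\|_\infty\le L(K+2b)$.

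Let $D=\lceil\xi^{-3}\rceil$. Since $\sum_S|S|\,\|g^S\|_2^2=\sum_j\|g_j\|_2^2\le1/(2\xi)$, we have

$$\sum_{|S|>D}\|g^S\|_2^2\le\xi^2/2.\tag{19}$$

We use the following hypercontractive inequality (O'Donnell 2014, Chapter 10). On a finite product space whose marginal atoms all have probability at least $q$, a function $h$ of Hoeffding degree at most $D$ satisfies $\|h\|_4\le(9/q)^{D/4}\|h\|_2$. Put $\Gamma=(9/q)^{D/2}$. By duality, the part of an arbitrary $h$ of degree at most $D$ satisfies

$$\|h^{\le D}\|_2^2\le\Gamma\|h\|_{4/3}^2\le\Gamma\|h\|_\infty^{1/2}\|h\|_1^{3/2}.$$

Define $\tau=\tau(\xi,a,b)$ by $\Gamma\sqrt{512(K+2b)\tau}=\xi^3$, and let $J=\{1\}\cup\{j\colon\kappa_j>\tau L\}$. For $j\notin J$, the preceding bounds give $\|g_j^{\le D}\|_2^2\le\xi^3L\kappa_j$. With (11) and (19),

$$\|g-\mathbb E[g\mid\boldsymbol Z_J]\|_2^2=\sum_{S\not\subseteq J}\|g^S\|_2^2\le\frac{\xi^2}2+\sum_{j\notin J}\|g_j^{\le D}\|_2^2\le\xi^2.$$

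By (9) and (18), $G(\boldsymbol X_J)=\mathbb E[g\mid\boldsymbol Z_J]$ satisfies $\|\eta-G\|_1\le4\xi$. Lemma 4 and (9) give

$$|J|\le1+\frac{\sigma}{2\tau L}\le1+\frac{\sigma(2+\sigma)}{2\tau}.$$

Finally, $H(\boldsymbol X_J)\le\zeta(\sigma^2)+|J|\zeta(b)$ by (5) and (8). This proves (ii).

For (i), apply the same argument to $E_Wf$, viewed as a function of the coordinates outside $W$. It takes values in $[0,1]$, has increments in $[0,L]$, and has the same covariances $\kappa_j$ with those coordinates. These are the only properties of $f$ used in Steps 1 and 2. By (12), we may take $b=\theta^{-2}$ at an additional error of $\xi$. The total error is at most $5\xi=\epsilon$, and all constants depend only on $\epsilon$, $a$ and $\sigma$. ∎

## Appendix A.4. Proofs of Theorems 3 and 4

Both theorems follow from one property of the example networks. Here $\mathcal I$ denotes mutual information.

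**Lemma 5** *There are absolute constants $\omega\in(0,1/8]$ and $\epsilon_0,c_0>0$ with the following property. In each network of Section 4, for all sufficiently large $m$, the equilibrium state can be represented as $\boldsymbol X=\boldsymbol U+\boldsymbol V$ with $\boldsymbol U$ and $\boldsymbol V$ independent, so that*

$$\mathbb E|\eta(\boldsymbol X)-\Psi(Z,\boldsymbol V)|>2\epsilon_0$$

*whenever $\Psi$ takes values in $[0,1]$, $Z$ is discrete, $(\boldsymbol U,Z)$ is independent of $\boldsymbol V$, and $\mathcal I(\boldsymbol U;Z)\le c_0m$.*

*Proof.* We find constants for each network and then take the smaller values. In both cases $\boldsymbol U$ has one random coordinate $U_j$ for each feeder, and these are independent. Consequently $\sum_j\mathcal I(U_j;Z)\le\mathcal I(\boldsymbol U;Z)$. Sums over $j$ below run over the feeders.

*The single-class network.* Given $\boldsymbol X$, the variable $X_1(1)$ is a sum of independent terms. These are a survival indicator of mean $e^{-1}$ for each customer initially at the target, and a contribution from each feeder. The contribution of feeder $j$ is dominated by a Poisson variable of mean one. Its law depends on $X_j$ but not on $m$, and we write $\psi(X_j)$ for its mean.

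The function $\psi$ is bounded. It is strictly increasing, since an added customer of lowest priority has positive probability of being at the target at time one. Put

$$S=m^{-1/2}\Big(e^{-1}X_1+\sum_j\psi(X_j)-m/2\Big).$$

By stationarity $\mathbb ES=0$. Since $X_1$ is Poisson and the other terms are bounded and independent, $\mathbb ES^4$ is bounded uniformly in $m$.

By the law of large numbers, $m^{-1}\operatorname{Var}(X_1(1)\mid\boldsymbol X)$ converges in probability to a constant $s^2>0$. The sum of the conditional absolute third central moments is at most $C(m+X_1)$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem therefore gives

$$\mathbb E|\eta(\boldsymbol X)-\Phi(S/s)|\to0.\tag{20}$$

Let $U_j=X_j\bmod2$ at each feeder, let $\boldsymbol U$ vanish at the target, and put $\boldsymbol V=\boldsymbol X-\boldsymbol U$. As $\pi_j(k)=2^{-k-1}$, the vectors $\boldsymbol U$ and $\boldsymbol V$ are independent, and $U_j$ is Bernoulli with mean $1/3$.

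Let $\Delta_j=\psi(V_j+1)-\psi(V_j)$. These variables are independent and identically distributed. Their variance $v$ is positive, since the increments of $\psi$ are positive and tend to zero. Moreover, $\sqrt m\,S$ equals $\sum_jU_j\Delta_j$ plus a function of $\boldsymbol V$. Since $(\boldsymbol U,Z)$ is independent of $\boldsymbol V$,

$$\mathbb E\operatorname{Var}(S\mid Z,\boldsymbol V)=\frac1m\mathbb E\big[\boldsymbol\Delta^\top\operatorname{Cov}(\boldsymbol U\mid Z)\boldsymbol\Delta\big]\ge\frac vm\sum_j\mathbb E\operatorname{Var}(U_j\mid Z).$$

Pinsker's inequality gives $\mathbb E\operatorname{Var}(U_j\mid Z)\ge2/9-\mathcal I(U_j;Z)/2$. If $\mathcal I(\boldsymbol U;Z)\le2m/9$, every estimator of $S$ from $(Z,\boldsymbol V)$ therefore has mean squared error at least $v/9$.

Suppose that $\mathbb E|\eta-\Psi|\le2\epsilon_0$. Let $\chi_\rho(y)$ be $s\Phi^{-1}(y)$ clipped to $[-\rho,\rho]$. This function is Lipschitz on $[0,1]$, with some constant $C_\rho$. By (20),

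$$\mathbb E(S-\chi_\rho(\Psi))^2\le\frac{2\,\mathbb ES^4}{\rho^2}+2C_\rho^2(2\epsilon_0+o(1)).$$

Choosing $\rho$ large and then $\epsilon_0$ small makes this less than $v/9$ for all large $m$, which is a contradiction.

*The two-class network.* Put $\alpha=\omega/m$. In equilibrium the stations are independent, and the target population is Poisson with mean $\omega$. The numbers of type 1 and type 2 customers at a feeder have joint generating function

$$\frac{1/2-\alpha}{1-\alpha z_1-z_2/2}=g(z_2)\cdot\frac{1-2\alpha}{1-2\alpha z_1g(z_2)},\qquad g(z)=\frac1{2-z}.$$

Both factors are probability generating functions. The first describes a geometric number $U_j$ of type 2 customers, with ratio $1/2$. Let $\boldsymbol V$ contain the customers described by the second factor at every feeder, together with those at the target.

Consider a type 1 customer who starts at a feeder with $u$ type 2 customers. Let $\psi(u)$ now denote the probability that this customer is at the target at time one, when no further type 1 customers arrive. This does not depend on $m$ or $\omega$. We have $\psi(0)>0$. Also $\psi(u)\le1/(u+1)$, because the $u+1$ initial customers are served symmetrically and the feeder makes at most one expected completion. Hence

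$$\beta=\min_y\mathbb E|\psi(U_j)-y|\in(0,1/2].$$

Set $\omega=\beta/4$.

Let $\mathcal E_j$ be the event that $\boldsymbol V$ consists of a single type 1 customer at feeder $j$. These events are disjoint, and each has probability $e^{-\omega}(1-2\alpha)^m\alpha\ge\omega/(2m)$. A further type 1 customer arrives during $[0,1]$ with probability at most $\omega$, so $|\eta(\boldsymbol X)-\psi(U_j)|\le\omega$ on $\mathcal E_j$.

On this event, $\Psi(Z,\boldsymbol V)$ equals a function $\Psi_j(Z)$. Pinsker's inequality, comparing the law of $(U_j,Z)$ with the product of its marginals, gives

$$\mathbb E|\psi(U_j)-\Psi_j(Z)|\ge\beta-\sqrt{\mathcal I(U_j;Z)/2}.$$

If $\mathcal I(\boldsymbol U;Z)\le\beta^2m/2$, the average of these square roots over $j$ is at most $\beta/2$. The events $\mathcal E_j$ are equally likely and independent of $(\boldsymbol U,Z)$, so

$$\mathbb E|\eta-\Psi|\ge\frac\omega2\Big(\beta-\omega-\frac\beta2\Big)=\frac{\beta^2}{32}.$$

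Any $\epsilon_0<\beta^2/64$ suffices. ∎

**Proof of Theorem 3 and Theorem 4(i).** Let $A$, $G$ and $Q$ satisfy (2) with $\epsilon=\epsilon_0$. Take a copy $\boldsymbol V'$ of $\boldsymbol V$ which is independent of $(\boldsymbol U,\boldsymbol V)$, and set

$$Z=Q(A(\boldsymbol U+\boldsymbol V'))-A\boldsymbol V',\qquad\Psi(Z,\boldsymbol V)=G(Z+A\boldsymbol V).$$

Then $(\boldsymbol U,Z)$ is independent of $\boldsymbol V$, and

$$\mathcal I(\boldsymbol U;Z)\le\mathcal I\big(\boldsymbol U;Q(A(\boldsymbol U+\boldsymbol V'))\mid\boldsymbol V'\big)\le H(Q(A\boldsymbol X)).$$

The difference $A\boldsymbol X-(Z+A\boldsymbol V)=A\boldsymbol U-Z$ has the same law as $A\boldsymbol X-Q(A\boldsymbol X)$. As $G$ is 1-Lipschitz with values in $[0,1]$, (2) gives $\mathbb E|\eta-\Psi|\le\epsilon_0$. Lemma 5 forces $H(Q(A\boldsymbol X))>c_0m$. ∎

**Proof of Theorem 4(ii).** For two stored states, the difference between their squared distances from $\boldsymbol X$ is affine in $\boldsymbol X$. It can therefore be written as $l(\boldsymbol U)-l'(\boldsymbol V)$, with $l$ and $l'$ real-valued. Using quantiles of $l'(\boldsymbol V)$, choose at most $n^2/\epsilon_0$ cut points so that each complementary open interval contains $l'(\boldsymbol V)$ with probability at most $\epsilon_0/n^2$.

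Let $Z$ record, for each pair of stored states, which cut point or open interval contains $l(\boldsymbol U)$. Then $Z$ is a function of $\boldsymbol U$, and $H(Z)\le n^2\log(1+2n^2/\epsilon_0)$.

The pair $(Z,\boldsymbol V)$ determines a comparison unless $l(\boldsymbol U)$ and $l'(\boldsymbol V)$ lie in the same open interval. By independence and a union bound, it determines the whole ordering with probability at least $1-\epsilon_0$. Hence some function $\Psi(Z,\boldsymbol V)$ agrees with $\hat\eta(\boldsymbol X)$ with at least that probability, and satisfies $\mathbb E|\eta-\Psi|\le2\epsilon_0$. Lemma 5 gives

$$n^2\log(1+2n^2/\epsilon_0)>c_0m,$$

which implies $n\ge c_1\sqrt{m/\log m}$ for an absolute constant $c_1>0$. ∎
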